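# Exposure Limits of Lensless Compressive Imaging under Broadband Fresnel Diffraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the exposure needed by the lensless single-sensor camera of Yuan, Jiang, Huang and Wilford when diffraction is taken into account. We assume scalar Fresnel propagation, thin masks, a fixed smooth broadband spectrum, shot noise, and a scene of bounded contrast on a uniform background. Let the image have $N$ pixels of side $\Delta$, measured in Fresnel lengths. To reach a small worst-case mean squared error $\varepsilon^2$, every adaptive sequence of masks and every algorithm needs an exposure of order $N/(\varepsilon^2\Delta^2\log(2+1/\Delta))$. Gray-level masks on an aperture a constant factor wider than the image attain this order down to the diffraction limit $\Delta=N^{-1/4}$. Permuted Hadamard masks need at least order $N/(\varepsilon^2\Delta^4)$, which at that limit is larger by a factor $\sqrt N\log N$. For images that are sparse in the block DCT, our bounds agree up to logarithmic factors. The main tool is a sharp inequality of Kakeya type for the transfer function of an arbitrary mask.

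## I. Introduction

Compressive imaging replaces an array of detectors by one detector and a sequence of coded measurements [1]. Yuan, Jiang, Huang and Wilford [2], building on [3], also remove the lens. Their camera has a programmable aperture assembly, driven by permuted Hadamard patterns, and one small sensor. They state that its resolution is essentially that of the assembly, and that the design extends to infrared and millimeter waves. Both their formulation and the noise analysis in [4] use rays.

The ray description fails when an aperture element is smaller than the Fresnel length $\sqrt{\lambda d}$, where $\lambda$ is the wavelength and $d$ is the distance to the sensor. For $\lambda=10\,\mu$m and $d=10$ cm, this length is 1 mm. Diffraction can also help, since a programmable aperture can display a zone plate and focus light. The ray model therefore does not tell us how far the architecture can be improved.

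In this paper we answer that question for thin masks in broadband light, under shot noise, for scenes of bounded contrast on a uniform background. Let the image have $N$ pixels of side $\Delta$ Fresnel lengths, and put $\Lambda=\log(2+1/\Delta)$. In the ray model, Hadamard masks reach mean squared error $\varepsilon^2$ with an exposure of order $T_{\rm ray}=N/(\varepsilon^2\Delta^2)$ [4]. For small $\varepsilon$, and up to constants depending on the spectrum, we prove the following.

- **No masks gain more than a logarithm.** An exposure $T_{\rm ray}/\Lambda$ is necessary, even with phase masks, adaptivity and an aperture of unlimited size.
- **This bound is attained.** Scanned gray-level masks achieve it whenever $\Delta\ge N^{-1/4}$, using an aperture a constant factor wider than the image. A field of $Q$ Fresnel areas can thus be imaged at $Q^2$ pixels with no diffraction penalty.
- **Permuted Hadamard masks lose a power of the resolution.** They need an exposure of at least $T_{\rm ray}/\Delta^2$, for every reconstruction algorithm.
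- **Compression remains possible.** In the same range of $\Delta$, images with $K$ nonzero block DCT coefficients can be recovered from $O(K\log^4N)$ gray-level masks, at an exposure within logarithmic factors of optimal.

Earlier optimality results for Poisson inverse problems [5] and coded apertures [6] do not model diffraction. The information captured by lensless encoders is studied numerically in [7], where optimal design is described as open. In [8], a lens is shown to dominate other phase masks under Gaussian noise.

Closer to this work are the bounds on transfer functions under defocus in [9] and on broadband focusing in [10]. A focusing bound of this kind, equation (9) below, limits the pattern energy of a mask of open area $S$ to $O(S^2)$. We show that the correct order for large $S$ is $S\log S$. The method descends from the square function arguments of Córdoba [11] and Carbery [12], as discussed in Section IV-D.

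Sections II and III set up the model. Section IV proves the lower bounds, Section V constructs the masks, and Section VI concludes. The main inequality is proved in the Appendix.

## II. Architecture

A point sensor lies at distance $d$ behind the aperture assembly and counts photons without resolving their wavelength. The scene is distant and incoherent, and has the same spectrum everywhere. As in [2], a scene point is labeled by the point $x\in\mathbb R^2$ where its ray to the sensor crosses the plane of the assembly.

Wavelengths are written $t\lambda_0$, and lengths are measured in units of $\sqrt{\lambda_0d}$. The spectrum is a fixed $C^\infty$ probability density $w(t)$ supported in $[1,2]$. Throughout, $c$ and $C$ denote positive constants depending only on $w$.

**Definition 1.** A *mask* is a complex amplitude transmittance $p\in L^2(\mathbb R^2)$, independent of wavelength, with $|p|\le1$. It is *gray-level* if $0\le p\le1$. Its *open area* is $S(p)=\|p\|_2^2$.

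The intensity transmittance used in [2] is $|p|^2$.

## III. Mathematical Formulation

### A. Effective Pattern of a Mask

Write $\hat g(\eta)=\int g(x)e^{-2\pi ix\cdot\eta}dx$. In the Fresnel approximation [13], the scene point $x$ contributes at wavelength $t$ with weight $|U_tp(x)|^2$, where

$$U_tp(x)=\frac1{it}\int p(v)e^{i\pi|x-v|^2/t}dv,\qquad \widehat{U_tp}(\eta)=e^{-i\pi t|\eta|^2}\hat p(\eta).\tag{1}$$

The scene is therefore measured against the *pattern*

$$h_p(x)=\int w(t)\,|U_tp(x)|^2dt.\tag{2}$$

The ray model replaces $h_p$ by $|p|^2$. Since $U_t$ is unitary, $\int h_p=S(p)$. By (1),

$$\hat h_p(\omega)=\int\hat p(\eta)\,\overline{\hat p(\eta-\omega)}\;\hat w\Big(\frac{|\eta|^2-|\eta-\omega|^2}2\Big)d\eta.\tag{3}$$

### B. Pixelized Scene

The field $F$ is a centered square of $N=n^2$ pixels of side $\Delta$, where $8$ divides $n$. Its side is $\ell=n\Delta$. The condition $\Delta\ge N^{-1/4}$ is equivalent to $\ell\Delta\ge1$, which is the diffraction limit of an aperture of width $\ell$.

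A scene is $I=1+f$, where $f$ is constant on each pixel, vanishes outside $F$, and satisfies $|f|\le1/2$. In particular, background light arrives from all directions. Let $\mathcal F_K$ be the set of such $f$ with at most $K$ nonzero coefficients in the orthonormal $8\times8$ block DCT. The class $\mathcal F_N$ has no sparsity constraint.

### C. Photon-Limited Measurement

A *scheme of exposure $T$* displays finitely many masks $p_m$ for times $\tau_m$, with $\sum_m\tau_m\le T$. It observes

$$y_m\sim{\rm Poisson}\big(\tau_m\langle h_{p_m},I\rangle\big)\tag{4}$$

and outputs an estimate $\tilde f$. The pair $(p_m,\tau_m)$ may depend on earlier counts and on independent randomness. The worst-case error per pixel is

$$\mathcal E_K=\sup_{f\in\mathcal F_K}\ \ell^{-2}\,\mathbb E\|\tilde f-f\|_2^2 .$$

A ratio with denominator $S(p)=0$ is read as zero.

## IV. Lower Bounds

### A. Energy of a Pattern

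For a nearly uniform scene, the information that (4) carries about frequency $\omega$ is governed by $|\hat h_p(\omega)|^2/S(p)$. The following theorem bounds its total.

**Theorem 1.** *For every mask $p$ of open area $S$ and every $\Omega>0$,*

$$\int_{\Omega\le|\omega|\le2\Omega}|\hat h_p(\omega)|^2d\omega\le CS\log(2+\Omega),\tag{5}$$

$$\|h_p\|_2^2\le CS\log(2+S).\tag{6}$$

*Both logarithms are necessary, as $\Omega\to\infty$ and $S\to\infty$ respectively.*

*Proof.* Necessity is shown after Lemma 2. The inequalities are proved in the Appendix in three steps.

1. The mask is split into beams with nearly fixed directions. As the wavelength varies, each point of a beam traces a line segment.
2. Averaging over wavelengths removes almost all interference, which reduces the problem to counting crossings of segments.
3. The crossings contribute one logarithm, and only nearly aligned pairs of beams contribute to a given octave. ∎

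### B. Arbitrary Masks

**Theorem 2.** *For every $\Delta>0$ and $3\le K\le N$, every scheme of exposure $T$ satisfies*

$$\mathcal E_K\ge c\min\Big\{\frac KN,\ \frac K{T\Delta^2\Lambda}\Big\}.$$

The statistical step is an Assouad-type argument, in the spirit of [14].

**Lemma 1.** *Let $3\le K\le N$. Let $\phi_1,\dots,\phi_{N'}$ be orthonormal, with $N'\ge N/4$, each a combination of at most three DCT atoms of one block. Put*

$$X_j=\sum_m\tau_m\langle h_{p_m},\phi_j\rangle^2/S(p_m).$$

*If $\mathbb E\sum_jX_j\le\Gamma T$ for every $f\in\mathcal F_K$, then*

$$\mathcal E_K\ge c\min\{K/N,\ K/(T\Delta^2\Gamma)\}.\tag{7}$$

*Proof.* Let $K'=\lceil K/8\rceil$, so that $3K'\le K$. Form $K'$ disjoint groups of $\lfloor N'/K'\rfloor$ indices. Together they contain at least $N/8$ indices. Set

$$\mu^2=\min\{\Delta^2/256,\ N/(64\Gamma T)\}.$$

Draw $f$ as follows. Independently, each group is empty with probability $1/2$, and otherwise contributes $\mu\phi_j$ for a uniform index $j$ in the group. On each block $f$ has norm at most $8\mu$. Hence $|f|\le8\mu/\Delta\le1/2$, and $f\in\mathcal F_K$.

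Fix an index $j$ and the states of the other groups. Let $P_0$ be the law of the experiment when the group of $j$ is empty, and $P_j$ the law when it contributes $\mu\phi_j$. The divergence of Poisson$(\alpha)$ from Poisson$(\beta)$ is at most $(\alpha-\beta)^2/\beta$. Also $\langle h_p,I\rangle\ge S(p)/2$. The chain rule gives

$${\rm KL}(P_0\|P_j)\le2\mu^2\,\mathbb E_{P_0}X_j.$$

Conditioning on an empty group at most doubles the prior expectation of $X_j$. Averaged over $j$ and the other states, the divergence is therefore at most $4\mu^2\Gamma T/(N/8)\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

The expected squared errors in the span of the group, under $P_0$ and $P_j$, sum to at least $\frac12\mu^2(1-{\rm TV}(P_0,P_j))$. Averaging and summing over groups gives $\mathbb E\|\tilde f-f\|_2^2\ge K'\mu^2/8$. Divide by $\ell^2=N\Delta^2$. ∎

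*Proof of Theorem 2.* Take the $\phi_j$ to be the $63N/64$ nonconstant DCT atoms, and let $g$ be a unit vector in their span. On the octave $O_k=\{2^k\le\Delta|\omega|\le2^{k+1}\}$ we claim that

$$\int_{O_k}|\hat g|^2\le C2^{-|k|}.\tag{8}$$

For $k\ge0$, let $s=2^{-k-2}\Delta$, and let $e_1,e_2$ be the coordinate vectors. Since $g$ is constant on pixels, $\|g(\cdot+se_i)-g\|_2^2\le4s/\Delta$. On $O_k$ we have $\sum_{j=1}^2|e^{2\pi is\omega_j}-1|^2\ge1$. Plancherel's theorem gives (8).

For $k<0$, note that differences of adjacent pixel indicators span the mean-zero functions on a block. Working block by block, we can write $g=\sum_{i=1}^2\big(g_i-g_i(\cdot+\Delta e_i)\big)$ with $\|g_i\|_2\le C$. Then $|\hat g|\le2\pi\Delta|\omega|(|\hat g_1|+|\hat g_2|)$, which gives (8).

By (5), (8) and Cauchy–Schwarz,

$$|\langle h_p,g\rangle|\le C\sum_{k\in\mathbb Z}2^{-|k|/2}\sqrt{S(p)\log(2+2^k/\Delta)}\le C\sqrt{S(p)\Lambda}.$$

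Taking the supremum over $g$ shows that $\sum_j\langle h_p,\phi_j\rangle^2\le C\Lambda S(p)$ for every mask. Apply Lemma 1 with $\Gamma=C\Lambda$. ∎

### C. Permuted Hadamard Masks

Consider an assembly of any number $N_a$ of equal square elements of side at most $\Delta$, opaque elsewhere. Take a Hadamard matrix of order $N_a$ whose first row is all ones, and permute its columns uniformly at random. A row defines a mask by opening the elements marked $+1$. The camera of [2] has one element per pixel.

**Theorem 3.** *Suppose the rows and exposure times are fixed in advance, the decoder knows the permutation, and the error is averaged over the permutation. Then, for $3\le K\le N$,*

$$\mathcal E_K\ge c\min\Big\{\frac KN,\ \frac K{T\Delta^4}\Big\}.$$

*Proof.* Fix $x$, let $p$ be any bounded function of compact support, and set

$$P(s)=\tfrac12\int_0^{2\pi}p\big(x+\sqrt s(\cos\theta,\sin\theta)\big)d\theta .$$

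Then $\|P\|_2^2\le\pi\|p\|_2^2$ and $U_tp(x)=(it)^{-1}\int_0^\infty P(s)e^{i\pi s/t}ds$. Plancherel's theorem in the variable $1/t$ gives

$$h_p(x)\le2\pi\|w\|_\infty\|p\|_2^2.\tag{9}$$

Let $\mathbf b\in\mathbb R^{N_a}$ list the values of $p$ on the elements. Then $h_p(x)=Q(\mathbf b)=\mathbf b^\top\mathbf G\mathbf b$ for a real positive semidefinite matrix $\mathbf G$. By (9), $\|\mathbf G\|\le C\Delta^2$.

Every row except the first gives a uniformly random $0/1$ vector $\mathbf b$ with $N_a/2$ ones. The spectral gap of random transpositions [15] says that every function $Q$ of such a vector satisfies

$${\rm Var}\,Q\le\frac1{2N_a}\sum_{i<j}\mathbb E\big(Q(\mathbf b^{ij})-Q(\mathbf b)\big)^2,$$

where $\mathbf b^{ij}$ has entries $i$ and $j$ exchanged. Here

$$Q(\mathbf b^{ij})-Q(\mathbf b)=(\mathbf b^{ij}-\mathbf b)^\top\mathbf G(\mathbf b^{ij}+\mathbf b).$$

Since $\mathbf b^{ij}$ and $\mathbf b$ have the same law, each summand is at most $8\,\mathbb E[(\mathbf{Gb})_i^2+(\mathbf{Gb})_j^2]$. Thus

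$${\rm Var}\,h_p(x)\le4\,\mathbb E|\mathbf{Gb}|^2\le C\Delta^2\,\mathbb Eh_p(x).$$

Put $\bar h=\mathbb Eh_p$. The area $S(p)$ is not random, so integration over $x$ gives $\mathbb E\|h_p-\bar h\|_2^2\le C\Delta^2S(p)$.

Divide the 63 nonconstant atoms of each block into 21 triples. In the span of each triple, choose a unit vector $\phi_j$ orthogonal both to $\bar h$ and to the pattern of the first row. By Bessel's inequality, Lemma 1 applies with $\Gamma=C\Delta^2$. ∎

*Remarks:*

- Both theorems hold for all estimators, including the SLOPE algorithm of [2]. The loss in Theorem 3 cannot be repaired in reconstruction.
- A sensor of finite size replaces $h_p$ by its convolution with a probability density. This preserves $\int h_p$ and does not increase $|\hat h_p|$. Theorem 2 remains valid, with $T$ proportional to time multiplied by sensor area.
- The bandwidth is essential. At the single wavelength $t=1$, the mask $e^{-i\pi|v|^2}$ on a disc of area $S$ is a perfect lens, and its pattern has energy of order $S^3$.

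### D. Relation to Square Function Estimates

The operator $U_t$ is the Schrödinger propagator, and $\|h_p\|_2^{1/2}$ is an $L^4_xL^2_t$ norm. Such mixed norms are studied by Lee, Rogers and Seeger [16]. In the plane, the arguments of [11], [12] control them up to powers of the logarithm of the input frequency. The logarithm in our crossing estimate is the one familiar from directional maximal functions [11], [17].

Inequality (6) is a variant of these results for bounded data. The additional content of (5) is that the loss depends only on the output frequency $\Omega$, however large or finely structured the mask is. This is what gives the exact order in Theorem 2.

## V. Mask Design

### A. Ring Masks

We use a smooth version of the axicon [18]. Non-diffracting patterns have been used experimentally in single-pixel imaging [19]. The property needed here is a peak of the transfer function at twice the ring frequency, which survives averaging over wavelengths.

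Fix a smooth, real, even function $\nu$ supported in $1/2\le|s|\le3$ and equal to 1 on $[1,2]$. Let $g(\alpha)=\int\nu(s)e^{i\pi s\alpha}ds$, a real even Schwartz function. For $R\ge1$ and a small constant $c_0>0$, define

$$q_R(v)=2c_0R\int_0^\infty\nu(s)\sin\big(\pi(sR^2+|v|^2/s)\big)\frac{ds}s .$$

Equivalently, with $\delta$ the point mass at the origin,

$$q_R=c_0R\int\nu(s)e^{-i\pi sR^2}U_{-s}\delta\,ds,\qquad \hat q_R(\eta)=c_0R\,g(|\eta|^2-R^2).\tag{10}$$

**Lemma 2.** *The function $q_R$ is a real mask with $cR^2\le S(q_R)\le CR^2$. For $0\le t\le2$ and $|x|\ge10R$, it satisfies $|U_tq_R(x)|\le C|x|^{-10}$. Moreover, there is a constant $C_1\ge2$ such that*

$$\frac{|\hat h_{q_R}(\omega)|^2}{S(q_R)}\ge\frac c{|\omega|(2R-|\omega|)}\qquad\text{for }1\le|\omega|\le2R-C_1.\tag{11}$$

*Proof.* *Size.* Consider the phase $sR^2+|v|^2/s$ on $[1/2,3]$. If $|v|\ge R/4$, its second derivative is at least $cR^2$. Otherwise its first derivative is monotone and at least $3R^2/4$. Van der Corput's lemma bounds the integral by $C/R$ in both cases, so $|q_R|\le1$ for small $c_0$. By (10), $S(q_R)=\pi c_0^2R^2\int_{-R^2}^\infty g^2$, which has order $R^2$.

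*Decay.* Apply $U_t$ to (10) and put $u=t-s$, so that $|u|\le5$. Split the integral smoothly into dyadic pieces $\sigma/2\le|u|\le2\sigma$. Their sum converges to $U_tq_R$ as a distribution. After the substitution $u=\sigma z$, each piece is $R$ times an integral with uniformly smooth amplitude and phase

$$\frac{\pi|x|^2}\sigma\Big(\frac1z+\frac{\sigma^2R^2}{|x|^2}z\Big).$$

For $|x|\ge10R$, the derivative of the bracket has modulus at least $3/16$ on the support, and its higher derivatives are bounded. Six integrations by parts bound the piece by $CR(\sigma/|x|^2)^6$. Summing over $\sigma$ proves the decay.

*Transfer function.* In (3), substitute $\alpha=|\eta|^2-R^2$ and $\beta=|\eta-\omega|^2-R^2$. This map is two-to-one with Jacobian $4|\eta\times\omega|$. With $D=4R^2-|\omega|^2$,

$$4|\eta\times\omega|^2=|\omega|^2DZ,\qquad Z=1+\frac{2(\alpha+\beta)}D-\frac{(\alpha-\beta)^2}{|\omega|^2D}.$$

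Therefore

$$\hat h_{q_R}(\omega)=\frac{c_0^2R^2}{|\omega|\sqrt D}\iint_{Z>0}g(\alpha)g(\beta)\,\hat w\Big(\frac{\alpha-\beta}2\Big)\frac{d\alpha\,d\beta}{\sqrt Z}.$$

Let $D\to\infty$ with $|\omega|\ge1$. Where $|\alpha|+|\beta|\le D^{1/4}$, we have $Z=1+O(D^{-1/2})$. In the coordinates $(\alpha+\beta,\alpha-\beta)$, the function $Z$ is affine in the first coordinate with slope $2/D$. Hence $Z^{-1/2}1_{Z>0}$ has integral $O(\sqrt D)$ over any unit square. The rapid decay of $g$ then makes the remaining region negligible.

The double integral thus converges, uniformly in $\omega$, to

$$\int w(t)\Big|\int g(\alpha)e^{-i\pi t\alpha}d\alpha\Big|^2dt=4\int w\nu^2=4.$$

Choose $C_1$ so that its modulus is at least 1 when $D\ge C_1^2$. This holds in the range of (11), where the left side of (11) is consequently at least $cR^2/(|\omega|^2D)$. Finally, use $|\omega|\le2R$ and $D\le4R(2R-|\omega|)$. ∎

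Integrating (11) over $R\le|\omega|\le2R-C_1$ gives at least $c\log R$ for large $R$. Since $S(q_R)$ has order $R^2$, both logarithms in Theorem 1 are necessary.

A real signed mask $q$ can be replaced by three gray-level masks. If $q_+$ and $q_-$ are its positive and negative parts, the parallelogram law gives

$$h_q=2h_{q_+}+2h_{q_-}-h_{|q|}.\tag{12}$$

### B. Attaining the Optimal Exposure

**Theorem 4.** *Suppose $\ell\Delta\ge1$. For every $T>0$ there is a nonadaptive scheme with at most $CN$ gray-level masks, supported in a disc of radius $C\ell$, whose weighted least squares estimate satisfies*

$$\mathcal E_N\le\frac{CN}{T\Delta^2\Lambda}.$$

*Proof.* *1) Covering the frequencies.* We construct a random real mask $q$ with

$$\mathbb E\,\frac{|\hat h_q(\omega)|^2}{S(q)}\ge c\Delta^2\Lambda\qquad\text{for all }|\omega|\le1/\Delta.\tag{13}$$

Let $r=\max\{1,\Delta\}$. The Gaussian mask $e^{-\pi|v|^2/r^2}$ has $S=r^2/2$ and

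$$\hat h(\omega)=S\int w(t)e^{-\pi(r^2+t^2/r^2)|\omega|^2/2}dt\ge Se^{-5\pi r^2|\omega|^2/2}.$$

If $\Delta>C_1^{-2}$, this mask alone gives (13).

Otherwise, let $q$ be the Gaussian with probability $1/2$. With probability $1/2$ let it be $q_R$, with $R$ uniform on $[1,1/\Delta]$. The Gaussian covers $|\omega|\le1$. For $1\le|\omega|\le1/\Delta$, inequality (11) bounds the expectation below by

$$c\Delta^2\int_{(|\omega|+C_1)/2}^{1/\Delta}\frac{dR}{2R-|\omega|}\ge c\Delta^2\log\frac1{C_1\Delta}\ge c\Delta^2\Lambda.$$

*2) Scanning within a finite aperture.* Let $f$ be any pixelized function on $F$ with $\|f\|_2=1$. Its transform is a periodic function times two sinc factors, each at least $2/\pi$ on the central period. Hence $\int_{|\omega|\le1/\Delta}|\hat f|^2\ge(2/\pi)^4$. Put $G_q(z)=\langle h_q(\cdot-z),f\rangle$. By (13) and Plancherel's theorem,

$$\mathbb E\big[\|G_q\|_2^2/S(q)\big]\ge c\Delta^2\Lambda.$$

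Let $\rho=A\ell$ for a large constant $A\ge10$, and let $q'=q1_{|v|\le\rho}$. We have

$$\zeta:=\sup_{0\le t\le2}\|U_tq\|_{L^2(|x|>\rho)}\le C\Delta/A.$$

For rings this follows from Lemma 2 and $R\le1/\Delta\le\ell$. For the Gaussian, its second moment gives $\zeta\le Cr^2/\rho$, and $r^2\le\ell\Delta$.

By unitarity, $\|h_q-h_{q'}\|_1\le2\zeta\|q\|_2$ and $\int_{|x|>\rho}h_q\le\zeta\|q\|_2$. When $|z|>2\rho$, the value $G_q(z)$ involves only the part of $h_q$ outside radius $\rho$. Young's inequality therefore gives

$$\|G_q\|_2\le\|G_{q'}\|_{L^2(|z|\le2\rho)}+3\zeta\|q\|_2.$$

Since $\Lambda\ge\log2$, the last term can be absorbed by taking $A$ large.

Now choose one of $q'_+,q'_-,|q'|$ uniformly, and translate it by a uniform $z$ with $|z|\le2\rho$. Call the resulting gray-level mask $p$. By (12) and $S(p)\le S(q)$,

$$\mathbb E\,\frac{\langle h_p,f\rangle^2}{S(p)}\ge\frac{c\Delta^2\Lambda}{\rho^2}\ge\frac{c\Lambda}N.\tag{14}$$

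*3) Selecting finitely many masks.* Let $\mathbf h_p\in\mathbb R^N$ list the inner products of $h_p$ with the orthonormal pixel basis. Then (14) says that $\mathbb E[\mathbf h_p\mathbf h_p^\top/S(p)]\succeq(c\Lambda/N)\mathbf I$. By Carathéodory's theorem, the expectation is a finite convex combination of such matrices.

We use the following result [20]. A finite sum $\mathbf B$ of positive semidefinite $k\times k$ matrices has a nonnegative reweighting, with $O(k)$ nonzero terms, that lies between $\mathbf B$ and $2\mathbf B$. Apply it to the same convex combination of the matrices ${\rm diag}(\mathbf h_p\mathbf h_p^\top/S(p),1)$. The last entry keeps the total weight at most 2. Scaling the weights by $T/2$ gives $O(N)$ masks and times with $\sum_m\tau_m\le T$ and

$$\mathbf J:=\sum_m\tau_m\frac{\mathbf h_{p_m}\mathbf h_{p_m}^\top}{S(p_m)}\succeq\frac{cT\Lambda}N\mathbf I.$$

*4) Reconstruction.* In pixel coordinates, set

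$$\tilde f=\mathbf J^{-1}\sum_m\mathbf h_{p_m}\frac{y_m-\tau_mS(p_m)}{S(p_m)}.$$

This estimate is unbiased. Since ${\rm Var}\,y_m\le\frac32\tau_mS(p_m)$, its covariance is at most $\frac32\mathbf J^{-1}$. Its mean squared error is thus at most $CN^2/(T\Lambda)$. Divide by $N\Delta^2$. ∎

### C. Compressive Measurement with Gratings

To use few masks, we rely on the achromatic fringes of a grating, an effect demonstrated in [21].

**Theorem 5.** *Suppose $\ell\Delta\ge1$ and $1\le K\le N$. For every $T>0$ there is a nonadaptive scheme with at most $CK\log^4N$ gray-level masks, supported in a disc of radius $C\ell$, such that*

$$\mathcal E_K\le\frac{CK\log^4N}{T\Delta^2}.$$

*Proof.* Let $\chi(v)=\chi_0(v/\rho)$, where $\rho=A\ell$ with $A\ge2$. Here $0\le\chi_0\le1$ is a fixed smooth function of compact support, equal to 1 on the unit disc. Expanding the multiplier in (1) to first order in $t$ gives $U_t\chi(x)=1+O(\rho^{-4})$ for $|x|<\rho$ and $0\le t\le2$.

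Let $\omega$ be one of the $N$ points of $\ell^{-1}\mathbb Z^2$ in $[-\frac1{2\Delta},\frac1{2\Delta})^2$, and put $q^\theta(v)=\chi(v)\cos(\pi\omega\cdot v+\theta)$. By (1),

$$U_t(\chi e^{\pm i\pi\omega\cdot v})(x)=e^{\pm i\pi\omega\cdot x-i\pi t|\omega|^2/4}\,(U_t\chi)(x\mp t\omega/2).$$

For $x\in F$ we have $|x\mp t\omega/2|<\rho$. Hence $h_{q^\theta}(x)=\cos^2(\pi\omega\cdot x+\theta)+O(\rho^{-4})$ on $F$. By (12), twelve gray-level masks measure the functional

$$L_\omega f=\langle h_{q^0}-h_{q^{\pi/2}},f\rangle+i\langle h_{q^{\pi/4}}-h_{q^{3\pi/4}},f\rangle=\hat f(\omega)+O(A^{-4}\Delta\|f\|_2).$$

For the error term we used $\|f\|_1\le\ell\|f\|_2$ and $\ell^{-3}\le\Delta$.

By [22], some $M\le CK\log^4N$ rows of the unitary two-dimensional DFT retain at least a fraction $M/(2N)$ of the energy of every $128K$-sparse vector. A difference $f$ of two members of $\mathcal F_K$ has at most $128K$ nonzero pixels. Also, $|\hat f(\omega)|$ is at least $4\ell/\pi^2$ times the modulus of the corresponding DFT coefficient of its pixel coordinates. For a large constant $A$, such differences therefore satisfy

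$$\sum_\omega|L_\omega f|^2\ge cM\Delta^2\|f\|_2^2,$$

where the sum runs over the $M$ selected frequencies.

Display each mask for time $T/(12M)$. This gives unbiased estimates of the $L_\omega f$, whose error vector $\mathbf e$ satisfies $\mathbb E|\mathbf e|^2\le CM^2\ell^2/T$. Let $\tilde f$ be the least squares fit over the compact set $\mathcal F_K$. Then $\sum_\omega|L_\omega(\tilde f-f)|^2\le4|\mathbf e|^2$, so $\mathcal E_K\le CM/(T\Delta^2)$. ∎

## VI. Conclusion

In the model of Sections II and III, for $\ell\Delta\ge1$ and small $\varepsilon$, the least exposure that gives $\mathcal E_N\le\varepsilon^2$ has order

$$\frac N{\varepsilon^2\Delta^2\log(2+1/\Delta)}.$$

Below the Fresnel length, changing the masks improves on the permuted Hadamard design by a factor of at least $c\Delta^{-2}\log(2+1/\Delta)$. No further change of thin masks or algorithm gains more than a constant.

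For $K\ll N$, a logarithmic gap remains between Theorems 2 and 5. Our masks are not restricted to a display grid, and we have not optimized the constants.

## Appendix: Proof of Theorem 1

**Definition 2.** For $x\in\mathbb R^2$ and $z,t\in\mathbb R$, put

$$\Psi_r(x)=\frac{r^4}{(r+|x|)^6},\qquad\psi_r(z)=\frac{r^2}{(r+|z|)^3},\qquad\gamma(t)=(1+|t|)^{-6}.$$

We use the elementary bounds $\Psi_r*\Psi_{r'}\le C\Psi_{r+r'}$ and $\psi_r*\psi_{r'}\le C\psi_{r+r'}$. In any orthonormal coordinates, $\Psi_r(x)\le\psi_r(x_1)\psi_r(x_2)$.

**Definition 3.** Fix a smooth $\varphi\ge0$ supported in $(-1,1)^2$ whose integer translates sum to 1. For $a,b\in\mathbb Z^2$, set

$$\hat p_a=\varphi(\cdot-a)\hat p,\qquad m_a=|p_a|^2,\qquad u_a(t,\cdot)=U_tp_a,\qquad h_{ab}=\int w(t)\,u_a\overline{u_b}\,dt.$$

**Lemma 3.** *The sum $m=\sum_am_a$ satisfies $\|m\|_\infty\le C$ and $\|m\|_1\le CS$. Moreover,*

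$$|u_a(t,x)|^2\le C(1+|t|)^{12}(\Psi_1*m_a)(x-ta).$$

*Proof.* The numbers $p_a(x)=\int p(x-y)\check\varphi(y)e^{2\pi ia\cdot y}dy$ are the Fourier coefficients of the periodization of $p(x-\cdot)\check\varphi$. Parseval's identity and Cauchy–Schwarz give $m\le C|\check\varphi|*|p|^2$. This proves the first two bounds.

Take a smooth compactly supported $\varphi_1$ equal to 1 on $[-1,1]^2$. Then $u_a(t,\cdot)$ is the convolution of $p_a$ with a kernel of modulus

$$\Big|\int\varphi_1(\eta)e^{-i\pi t|\eta|^2}e^{2\pi i\eta\cdot(x-ta)}d\eta\Big|\le C(1+|t|)^6\Psi_1(x-ta).$$

Cauchy–Schwarz gives the last bound. ∎

**Definition 4.** A pair $(a,b)$ is *$D$-aligned* if some line through the origin passes within distance $D$ of both points. For $\rho\ge1$, its *crossing weight* is

$$Y_{ab}=\iiiint\gamma(t)\gamma(s)\,m_a(v)\,m_b(v')\,\Psi_\rho(v+ta-v'-sb)\,dv\,dv'\,dt\,ds.$$

**Lemma 4.** *The sum of $Y_{ab}$ over $D$-aligned pairs is at most $CS\log(2+D/\rho)$. The sum over all pairs is at most $CS\log(2+S)$.*

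*Proof.* By symmetry, consider only $|b|\le|a|$. Use coordinates in which $a=(|a|,0)$. If the pair is $D$-aligned, then $|a\times b|\le2D|a|$, so $|b_2|\le2D$. This also holds when $a=b=0$.

Put $z=v-v'$. Since $|b_1|\le|a|$,

$$\int\gamma(t)\psi_\rho(z_1+t|a|-sb_1)\,dt\le C\psi_{\rho+|a|}(z_1-sb_1)\le C(1+|s|)^3\psi_{\rho+|a|}(z_1).$$

Integrating in $s$ then gives

$$\iint\gamma(t)\gamma(s)\Psi_\rho(z+ta-sb)\,dt\,ds\le C\psi_{\rho+|a|}(z_1)\,\psi_{\rho+|b_2|}(z_2).$$

For aligned pairs, the last factor is at most

$$\min\Big\{\frac1{\rho+|z_2|},\ \frac{(\rho+2D)^2}{|z_2|^3}\Big\}.$$

This function does not depend on $b$, and its integral is at most $C\log(2+D/\rho)$. Sum over $b$ and integrate in $v'$, using $\|m\|_\infty\le C$. Then integrate in $v$ and sum over $a$, using $\|m\|_1\le CS$. This proves the first claim.

For general pairs, bound the last factor by $1/(1+|z_2|)$. In the integral against $m(v')$, the region $|z_2|\le S$ contributes at most $C\log(2+S)$. Its complement contributes at most $\|m\|_1/(1+S)\le C$. The second claim follows in the same way. ∎

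**Definition 5.** Let $B\ge1$. A quadruple $(a,b,a',b')$ is *resonant at $\omega$* if there are points $\eta_1,\eta_2,\eta_3,\eta_4$, within $\sqrt2$ of $a,b,a',b'$ respectively, such that

$$\eta_1-\eta_2=\eta_3-\eta_4=\omega,\qquad\big||\eta_1|^2-|\eta_2|^2\big|\le B,\qquad\big||\eta_3|^2-|\eta_4|^2\big|\le B.$$

In that case $(b,a,b',a')$ is resonant at $-\omega$.

**Lemma 5.** *(i) If $a\cdot b'\ge0$, at most $CB^2$ pairs $(b,a')$ make the quadruple resonant at some $\omega$.*

*(ii) If the quadruple is resonant at some $\omega$ with $\Omega/2\le|\omega|\le4\Omega$, then $(a,b')$ is $3B(\Omega+1/\Omega)$-aligned.*

*Proof.* (i) Put $\sigma=\eta_1+\eta_4=\eta_2+\eta_3$. The point $a'$ is within distance 6 of $a+b'-b$, so it suffices to count $b$. The hypothesis gives $|a|\le|a+b'|$. If $|a+b'|\le10$, then $|\eta_2|^2\le144+B$, and the count follows.

Otherwise $|\sigma|\ge7$ and $|\eta_1|\le2|\sigma|$. Subtracting the identities

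$$|\eta_4|^2-|\eta_1|^2=|\sigma|^2-2\sigma\cdot\eta_1,\qquad|\eta_3|^2-|\eta_2|^2=|\sigma|^2-2\sigma\cdot\eta_2$$

shows that the components of $\eta_1,\eta_2$ along $\sigma$ differ by at most $B/|\sigma|$. Their squares differ by at most $5B^2$. The squares of the perpendicular components therefore differ by at most $6B^2$.

It follows that $\eta_2$ lies within $4B$ of $\eta_1$ or of its reflection in the line $\mathbb R\sigma$. The unit vectors along $\sigma$ and $a+b'$ differ by at most $6/|a+b'|$. That reflection is thus within a bounded distance of the reflection of $a$ in $\mathbb R(a+b')$. Hence $b$ lies in one of two fixed discs of radius $CB$.

(ii) We have

$$2\eta_1\cdot\omega=|\eta_1|^2-|\eta_2|^2+|\omega|^2,\qquad2\eta_4\cdot\omega=|\eta_3|^2-|\eta_4|^2-|\omega|^2.$$

So $a$ and $b'$ lie within $B/\Omega+2\Omega+\sqrt2\le3B(\Omega+1/\Omega)$ of the line $\omega^\perp$. ∎

**Lemma 6.** *Let $H$ be the sum of $h_{ab}$ over a finite set of pairs whose entries all lie in one closed right-angle sector with apex at the origin. Let $D$ bound the moduli of these entries. Then*

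$$\int_{\Omega\le|\omega|\le2\Omega}|\hat H|^2\le CS\log(2+\Omega),\tag{15}$$

$$\|H\|_2^2\le CS\log(2+\min\{D,S\}).\tag{16}$$

*Proof.* A smooth dyadic partition of the Schwartz function $\hat w$ gives $w=\sum_{j\ge0}w_j$, where

$${\rm supp}\,\hat w_j\subset[-2^j,2^j],\qquad|w_j(t)|\le C2^{-4j}(1+|t|)^{-18}.$$

Define $h^j_{ab}$ and $H^j$ with $w_j$ in place of $w$, and put $B=2^{j+1}$.

Let $\hat\kappa\ge0$ be a dilate of a fixed smooth bump, equal to 1 on $\Omega\le|\omega|\le2\Omega$ and supported in $\Omega/2\le|\omega|\le4\Omega$. Then $|\kappa|\le C\Psi_{1/\Omega}$. Expanding $\int\hat\kappa|\hat H^j|^2$ gives the terms

$$\int\hat\kappa\,\hat h^j_{ab}\,\overline{\hat h^j_{a'b'}}\,d\omega=\iint\kappa(x'-x)\,h^j_{ab}(x)\,\overline{h^j_{a'b'}(x')}\,dx\,dx'.\tag{17}$$

By the bilinear form of (3), a term vanishes unless its quadruple is resonant at some $\omega\in{\rm supp}\,\hat\kappa$. On the right side of (17), use

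$$2|u_au_b|(t,x)\,|u_{a'}u_{b'}|(s,x')\le|u_a(t,x)|^2|u_{b'}(s,x')|^2+|u_b(t,x)|^2|u_{a'}(s,x')|^2.$$

Lemma 3 then bounds the term by $C2^{-8j}(Y_{ab'}+Y_{ba'})$, with $\rho=2+1/\Omega$.

Any two points of the sector have nonnegative inner product. By Lemma 5 and the symmetry in Definition 5, each crossing weight occurs at most $CB^2$ times, and only aligned pairs occur. Lemma 4 gives

$$\int\hat\kappa|\hat H^j|^2\le C2^{-6j}S\log\Big(2+\frac{3B(\Omega+1/\Omega)}{2+1/\Omega}\Big)\le C2^{-5j}S\log(2+\Omega).$$

Summing square roots over $j$ proves (15).

For (16), repeat the argument with $\kappa=\delta$ and $\rho=2$. Lemma 5(i) still applies, and every pair is $D$-aligned. Both bounds of Lemma 4 are therefore available. ∎

*Proof of Theorem 1.* For a finite set $P\subset\mathbb Z^2$, let $h^P=\sum_{a,b\in P}h_{ab}$. This is the pattern of $\sum_{a\in P}p_a$. Partition $P$ into four sets $P_i$, each in a closed quadrant. Then $0\le h^P\le4\sum_ih^{P_i}$, and (16) gives

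$$\|h^P\|_2^2\le CS\log\big(2+\min\{S,\max_{a\in P}|a|\}\big).\tag{18}$$

Next, put $D=10(2\Omega+3)$ and $P_0=\{a\in P:|a|\le D\}$. By (18), $\|h^{P_0}\|_2^2\le CS\log(2+\Omega)$.

Every other term $h_{ab}$ of $h^P$ has $\max\{|a|,|b|\}>D$. Its transform vanishes on $|\omega|\le2\Omega$ unless $|a-b|\le D/10$. In that case the angle between $a$ and $b$ is less than $\pi/8$. Sort these pairs according to which of eight sectors of angle $\pi/4$ contains $a$. Each class lies in a right-angle sector, so (15) applies to it. This proves (5) for $h^P$, uniformly in $P$.

Finally, let $P$ increase to $\mathbb Z^2$. Then $\sum_{a\in P}p_a\to p$ in $L^2$, so $h^P\to h_p$ in $L^1$, and the Fourier transforms converge uniformly. Fatou's lemma and Plancherel's theorem give (5) and (6). ∎
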